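# Exact facet conditions for two ranges of $n$-step mixed integer rounding functions on finite master cyclic group polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The values of an $n$-step mixed integer rounding (MIR) function on the cyclic group of order $N$ form a valid inequality for the master cyclic group polyhedron. Sufficient conditions for it to be a facet are known. We give necessary and sufficient conditions, for every $n$, in two ranges of the parameters. The first contains all functions whose linear pieces have length at least $1/N$. There the criterion is a spanning condition on the breakpoints, with one explicit family of exceptions. The second allows arbitrarily short pieces, provided that each step is repeated often enough relative to its denominator. For right-hand sides $r/N$ with $N^{1-o(1)}\le r\le N/2$, the first range yields $2^{(3/2+o(1))\log_2^2N}$ facets. Without restrictions on the parameters, recognizing these facets is PSPACE-complete for some fixed $n$.

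*Keywords:* Integer programming; Mixed integer rounding; Group problem; Facet; Computational complexity

## 1. Introduction

Facets of the group polyhedra of Gomory (1969) provide cutting planes for general integer programs. Let $C_N=\{0,\frac1N,\dots,\frac{N-1}N\}$, with addition modulo 1, and let $b=r/N$ with $0<r<N$. The *finite master cyclic group polyhedron* is
$$P(C_N,b)=\operatorname{conv}\Big\{x\in\mathbb Z_+^{N-1}:\sum_{j=1}^{N-1}\tfrac jN x_j\equiv b \bmod 1\Big\}.$$

Gomory and Johnson (1972) showed that a continuous piecewise linear facet of the infinite group problem restricts to a facet of $P(C_N,b)$ when its breakpoints lie in $C_N$. Köppe and Zhou (2018) gave an example in which this fails for other breakpoints. They also proved that every nontrivial facet of $P(C_N,b)$ is the restriction of some two-slope facet of the infinite problem. This leaves open which restrictions of a given family are facets.

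Dash and Günlük (2006) gave sufficient conditions for two-step MIR functions with breakpoints outside $C_N$. Kianfar and Fathi (2010, Theorem 4) extended them to the $n$-step MIR functions of Kianfar and Fathi (2009). These are the closest earlier results, and we know of no later strengthening. We prove the following.

- If every linear piece has length at least $1/N$, the restriction is a facet exactly when the local minima that lie on the group, modulo the period, have index vectors spanning $\mathbb R^{n-1}$. There is one explicit family of exceptions (Theorem 2).
- If each step is repeated at least twice as often as the factor by which it refines the grid, the restriction is a facet exactly when $n-1$ explicit inequalities hold (Theorem 3).
- For $N^{1-o(1)}\le r\le N/2$, Theorem 2 yields $2^{(3/2+o(1))\log_2^2N}$ facets. The $n$-step MIR functions with breakpoints in $C_N$ yield at most $2^{(1/2+o(1))\log_2^2N}$ (Theorem 4).
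- For fixed $n$ and rational parameters, both criteria can be tested in polynomial time. For unrestricted rational parameters the problem is PSPACE-complete for some fixed $n$ (Theorem 5).

In these statements redundant steps are removed first, as explained in Section 2. Theorems 2 and 3 are equivalences, so within their ranges they contain every sufficient condition. The exact hypotheses of the two earlier theorems were not available to us, and we make no term-by-term comparison. Our proofs do not use them.

Section 2 describes the functions, and Section 3 proves the two criteria. Section 4 treats counting and recognition, and Section 5 adds continuous variables.

## 2. Background

Let $\alpha=(\alpha_1,\dots,\alpha_n)$ be a positive real vector with $\alpha_1=1/t$, $t\in\mathbb N$. Put $\beta_0=b$ and
$$\beta_i=\beta_{i-1}-\alpha_i\lfloor\beta_{i-1}/\alpha_i\rfloor,\qquad \gamma_i=\alpha_i-\beta_i,\qquad \rho=\beta_n .$$
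For $i\ge2$ let $\tau_i=\lceil\beta_{i-1}/\alpha_i\rceil$. We always assume that all $\beta_i>0$ and that $\tau_i\alpha_i\le\alpha_{i-1}$ for $i\ge2$. Since $\tau_i\alpha_i=\beta_{i-1}+\gamma_i$, the latter condition says $\gamma_i\le\gamma_{i-1}$. Let $T_i=\tau_{i+1}\cdots\tau_n$, with $T_n=1$.

**Definition 1.** Define $F_n,\dots,F_1:\mathbb R\to\mathbb R$ by $F_i(u+\alpha_i)=F_i(u)+T_i$ and
$$F_n(u)=\min\{u/\rho,1\}\ \text{ on }[0,\alpha_n],\qquad F_i(u)=\min\{F_{i+1}(u),T_i\}\ \text{ on }[0,\alpha_i].$$
With $F=F_1$, the *positive $n$-step MIR function* is
$$g(u)=\frac{\alpha_1F(u)/T_1-u}{\gamma_1}.$$
We write $\pi_j=g(j/N)$, and say that $\pi$ is a facet if $\sum_j\pi_jx_j\ge1$ defines a facet of $P(C_N,b)$.

Unrolling the recursion gives the function $g_+^{\alpha,b}$ of Kianfar and Fathi (2010). The negative function is $g_+^{\alpha,-b}(-u)$, so our criteria apply to it with $-b$ in place of $b$.

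If $\tau_i=1$, deleting $\alpha_i$ does not change $g$. If $\gamma_i=\gamma_{i-1}$, then $\alpha_{i-1}=\tau_i\alpha_i$, and deleting $\alpha_{i-1}$ does not change $g$. Without loss of generality we therefore assume throughout that the parameters are *reduced*:
$$\tau_2,\dots,\tau_n\ge2,\qquad \gamma_1>\gamma_2>\dots>\gamma_n .$$

Let $c=(\tau_2-1,\dots,\tau_n-1)$ and $B=\{k\in\mathbb Z^{n-1}:0\le k\le c\}$, with coordinates indexed by $2,\dots,n$. Write $\langle k\rangle=\sum_ik_i\alpha_i$ and $\nu(k)=\sum_ik_iT_i$. Then $\nu$ maps $B$ bijectively onto $\{0,\dots,T_1-1\}$, we have $\beta_1=\langle c\rangle+\rho$, and
$$F(\langle k\rangle+s)=\nu(k)+s/\rho\qquad(k\in B,\ 0\le s\le\rho).\tag{1}$$

We call the intervals in (1), and their translates by $\alpha_1\mathbb Z$, *ramps*. Their left endpoints are the local minima of $g$. Between the ramps lie the *flats* $F^{-1}(v)$, $v\in\mathbb Z$. The flat of value $v$ has length $\gamma_i$, where $i$ is the least index with $T_i\mid v$. Thus the shortest piece of $g$ has length $\min\{\rho,\gamma_n\}$. Definition 1 and (1) also give
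$$F=F_i\ \text{ on }[-\gamma_i,\tau_i\alpha_i]\quad(i\ge2),\qquad F(u)+F(\beta_1-u)=T_1 .\tag{2}$$

Adding the lengths of ramps and flats, with $\gamma_{n+1}=0$, we obtain
$$Q(v):=\max\{u:F(u)=v\}=\rho v+\sum_{i=1}^n(\gamma_i-\gamma_{i+1})\lfloor v/T_i\rfloor .\tag{3}$$
So $Q$ is superadditive, and hence $F$ is subadditive. The same holds for each $F_i$.

**Theorem 1** (Gomory, 1969). *The facets $\sum_j\pi_jx_j\ge1$ of $P(C_N,b)$ are the extreme points of the polytope of subadditive functions $\pi:C_N\to\mathbb R_+$ with $\pi(0)=0$ and $\pi(u)+\pi(b-u)=1$ for all $u$.*

## 3. Characterizing the $n$-step MIR functions that generate facets

We study the solution space of the tight subadditivity relations, a standard approach (Gomory, 1969; Basu et al., 2015). A pair $(x,y)$ is *additive* for $F$ if $F(x)+F(y)=F(x+y)$. For a grid $h\mathbb Z$ containing $\alpha_1$ and $\beta_1$, let $W$ be the space of all $\varphi:h\mathbb Z\to\mathbb R$ with $\varphi(x)+\varphi(y)=\varphi(x+y)$ for every additive pair of grid points. It contains $F$ and the identity. We call $F$ *rigid* on $h\mathbb Z$ if these two functions span $W$. Put
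$$M=\operatorname{lcm}(N,t),\qquad K=\{k\in B:M\langle k\rangle\in\mathbb Z\}.$$

**Lemma 1.** *$\pi$ is a facet if and only if $F$ is rigid on $\frac1M\mathbb Z$.*

**Proof.** On a finite group, nonnegativity follows from subadditivity and $\pi(0)=0$. So by (2) and (3), $\pi$ lies in the polytope of Theorem 1. It is extreme exactly when no nonzero $\varphi:C_N\to\mathbb R$ with $\varphi(b)=0$ satisfies all additive relations of $\pi$.

Such a $\varphi$ is additive on the finite subgroup of multiples of $\alpha_1$ in $C_N$. Hence it vanishes there, and it is constant on the cosets. The quotient is $\frac1M\mathbb Z/\alpha_1\mathbb Z$. So these functions correspond to the $\varphi\in W$ with $\varphi(\alpha_1)=\varphi(\beta_1)=0$. The two conditions are independent on the span of $F$ and the identity, so they define a subspace of dimension $\dim W-2$. ∎

In Lemmas 3–5 and in the proof of Theorem 2 we rescale so that the grid is $\mathbb Z$. Then $\alpha_1,\beta_1,\gamma_1$ are positive integers and $F(-1)=0$. We will use two observations.

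- If $\varphi\in W$ and $\varphi(-1)=0$, then $\varphi$ is constant on the integers of each flat. Indeed, $(x,-1)$ is additive when $x$ and $x-1$ lie in the same flat.
- If $\varphi\in W$ is nonzero and $\varphi(-1)=\varphi(\alpha_1)=0$, then $F$ is not rigid.

The main step is the following lemma on functions that are additive on part of a box.

**Lemma 2.** *Let $c\in\mathbb Z^d$ be positive, $B=\{k\in\mathbb Z^d:0\le k\le c\}$ and $\theta\in\mathbb R^d$. Let $\sigma(k)\in[0,1)$ be the fractional part of $\theta\cdot k$, and suppose that the zeros of $\sigma$ in $B$ span $\mathbb R^d$. Let $\lambda\ge1$ with $\lambda\equiv\sigma(c) \bmod 1$. Suppose that $\chi:B\to\mathbb R$ satisfies*
$$\chi(k)+\chi(k')=\chi(k+k')\quad\text{whenever } k+k'\in B\text{ and }\sigma(k)+\sigma(k')\le\lambda.\tag{4}$$
*If $\chi$ is not linear, then $\lambda=1$ and exactly one $\theta_i$ is not an integer. This $\theta_i$ has denominator $c_i$ and satisfies $\theta_i\not\equiv1/c_i \bmod 1$, and $\chi(k)-\chi(k_ie_i)$ is linear.*

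**Proof.** Let $E$ be a disjoint union of blocks $E_1,\dots,E_d$ with $|E_i|=c_i$. Regard $\sigma$ and $\chi$ as functions of $X\subseteq E$ through the vector $(|X\cap E_i|)_i$. Call $Z\subseteq E$ a *zero set* if $\sigma(Z)=0$.

Let $L$ be the span of the indicator vectors of the zero sets. It is invariant under permutations within blocks. Averaging over these permutations and using the spanning hypothesis shows that $L$ contains the indicator of every block. If a zero set contains some but not all elements of a block, then $L$ contains a difference of two unit vectors of that block, and hence all its unit vectors.

Call the single elements of such blocks, and the remaining whole blocks, *atoms*. Every zero set is a union of atoms, and the indicator of every atom lies in $L$. In particular, any two atoms are separated by a zero set.

*Step 1: $\chi$ splits over the atoms.* A number that is less than 2 and congruent to $\lambda$ is at most $\lambda$. So (4) gives
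$$\chi(X)+\chi(E\setminus X)=\chi(E)\qquad(X\subseteq E).\tag{5}$$
Let $Z$ be a zero set, and take partitions $Z=X\cup X'$ and $E\setminus Z=Y\cup Y'$. Then $\sigma(X)+\sigma(X')\le1$ and $\sigma(Y)+\sigma(Y')\le\lambda$. By (4) and (5),
$$\chi(X)+\chi(X')+\chi(Y)+\chi(Y')=\chi(E)=\chi(X\cup Y)+\chi(X'\cup Y').$$
The four values of $\sigma$ add up to at most $2\lambda$, so (4) applies to one of the pairs $(X,Y)$ and $(X',Y')$. By the displayed equation, $\chi$ is then additive on both. Applying this to each zero set in turn, and then using (5), we get
$$\chi(X)=\sum_{V\text{ atom}}\chi(X\cap V),\qquad \chi(X\cap V)+\chi(V\setminus X)=\chi(V).\tag{6}$$

*Step 2: a nonlinear atom constrains $\sigma$.* Suppose that $\chi$ is not linear. By (6), some atom $U$ has a partition into nonempty sets $X_1,X_2,X_3$ with $\sum_j\chi(X_j)\ne\chi(U)$.

Let $R=E\setminus U$. Take any partition of $R$ into possibly empty sets $Y_1,Y_2,Y_3$ such that no atom meets all three. By (6), $\sum_j\chi(X_j\cup Y_j)\ne\chi(E)$. By (4) and (5), this forces $\sigma(X_1\cup Y_1)+\sigma(X_2\cup Y_2)>\lambda$. The sum of all three values is congruent to $\lambda$ and less than $3\le\lambda+2$. Therefore
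$$\sum_{j=1}^3\sigma(X_j\cup Y_j)=\lambda+1.\tag{7}$$

Put $s=\sum_j\sigma(X_j)$ and $\varepsilon_j(Y)=\sigma(X_j\cup Y)-\sigma(X_j)$ for $Y\subseteq R$. Taking one part empty in (7) gives $\varepsilon_j(Y)+\varepsilon_l(R\setminus Y)=\lambda+1-s$ for all $j\ne l$. So the three functions are one function $\varepsilon$, and
$$|\varepsilon(Y)|<1,\qquad \varepsilon(Y)\equiv\sigma(Y),\qquad \varepsilon(Y)+\varepsilon(R\setminus Y)=\lambda+1-s.\tag{8}$$
By (7) and (8), $\varepsilon$ is additive on unions of atoms.

*Step 3: the exceptional case.* Define an additive function $m$ on unions of atoms by $m(U)=s-2$ and $m(V)=\varepsilon(V)$ for atoms $V\ne U$. By (8), $m$ vanishes on zero sets contained in $R$. For a zero set $U\cup Y$ with $Y\subseteq R$, the number $s+\varepsilon(Y)$ is an integer. It is a sum of three fractional parts, so it is less than 3. It equals $\lambda+1-\varepsilon(R\setminus Y)$, so it exceeds 1. Hence it is 2, and $m(U\cup Y)=0$.

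Thus $m$ vanishes on all zero sets, and therefore on all atoms. It follows that $s=2$, that $\lambda-1=m(E)=0$, and that every atom is a zero set.

The atom $U$ has at least three elements, so it is a block $E_i$. It is a zero set and no nonempty proper subset of it is one, so $\theta_i$ has denominator $c_i$. If $\theta_i\equiv1/c_i$, we would have $s=1$.

Finally, some $\sigma(X_j)$ is at least $2/3$, so $\varepsilon(Y)<1/3$ for all $Y\subseteq R$. By (8), $|\varepsilon(Y)|<1/3$. Each block $E_l$ with $l\neq i$ is a zero set, so $\sigma$ takes on its subsets all values in the finite subgroup of $\mathbb R/\mathbb Z$ generated by $\theta_l$. Every nontrivial finite subgroup meets $[1/3,2/3]$. Hence $\theta_l\in\mathbb Z$. The elements of $R$ are then atoms, and (6) gives the last assertion. ∎

We now treat ramps and flats separately. Let
$$S=\{(k,s):k\in B,\ 0\le s\le\rho,\ \langle k\rangle+s\in\mathbb Z\}.$$
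This set is invariant under $p\mapsto(c,\rho)-p$. A *ramp perturbation* is a function $\psi:S\to\mathbb R$ that vanishes where $s\in\{0,\rho\}$ and satisfies $\psi(p)+\psi(p')=\psi(p+p')$ whenever $p,p',p+p'\in S$.

**Lemma 3.** *The formula $\psi(k,s)=\varphi(\langle k\rangle+s)$ gives a bijection between the functions $\varphi\in W$ that vanish on all flats and the ramp perturbations.*

**Proof.** Such a $\varphi$ has period $\alpha_1$, and by (1) it gives a ramp perturbation. Conversely, given $\psi$, define $\varphi$ by the formula, by zero on the flats, and by periodicity. Then $\varphi(u)+\varphi(\beta_1-u)=0$.

Let $(x,y)$ be additive and put $z=\beta_1-x-y$. By (2), $F(x)+F(y)+F(z)=T_1$, and any two of $x,y,z$ form an additive pair. We must show that $\varphi(x)+\varphi(y)+\varphi(z)=0$. This is clear if all three values of $F$ are integers.

Otherwise relabel so that $F(z)$, and hence $F(x+y)$, is not an integer. Shift $x$ and $y$ by periods so that $v=F(x)$ and $w=F(y)$ lie in $[0,T_1)$. Then
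$$Q(v+w)=x+y\le Q(v)+Q(w)\le Q(v+w).$$
Thus $x=Q(v)$ and $y=Q(w)$. All coefficients in (3) are positive, so $\lfloor(v+w)/T_i\rfloor=\lfloor v/T_i\rfloor+\lfloor w/T_i\rfloor$ for every $i$. In other words, $v$ and $w$ add without carries when written as $\nu(k)+s/\rho$ with $0\le s<\rho$. Hence $x,y,x+y$ correspond to points $p,p',p+p'$ of $S$, and the claim follows. ∎

**Lemma 4.** *Let $n\ge2$. Suppose that $\gamma_n\ge2$, or that $\gamma_n\ge1$ and $K$ spans $\mathbb R^{n-1}$. Then $F$ is rigid on $\mathbb Z$ if and only if every ramp perturbation is zero.*

**Proof.** By Lemma 3, it suffices to show that any $\varphi\in W$ can be made to vanish on all flats by subtracting multiples of $F$ and the identity. First arrange that $\varphi(-1)=0$.

Let $B'$ be the integer box with top corner $c'=c+e_n$, and put $\chi(k)=\varphi(\lfloor\langle k\rangle\rfloor)$. For $k\in B'$, the interval $[\langle k\rangle-\gamma_n,\langle k\rangle]$ lies in the flat of value $\nu(k)$. Since $\varphi$ is constant on flats, $\chi$ satisfies (4) with $\theta=(\alpha_2,\dots,\alpha_n)$ and $\lambda=\gamma_n$. Moreover $\langle c'\rangle=\beta_1+\gamma_n\equiv\lambda$.

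We claim that $\chi$ is linear. If $\gamma_n\ge2$, then (4) applies to all pairs and this is immediate. Otherwise suppose that $\chi$ is not linear. By Lemma 2, $\gamma_n=1$ and only one $\alpha_i$ is fractional, with denominator $c_i'$. Some $k\in K$ has $k_i>0$, so this denominator is at most $c_i$. Hence $i<n$.

Now consider $j\mapsto\varphi(\lfloor j\alpha_i\rfloor)$ on $\{0,\dots,\tau_i\}$. By (2), $F=jT_i$ on $[j\alpha_i-\gamma_i,j\alpha_i]$. So this function satisfies (4) with $\theta=\alpha_i$ and $\lambda=\gamma_i>1$. Also $\tau_i\alpha_i=\beta_{i-1}+\gamma_i\equiv\gamma_i$, and $c_i\alpha_i\in\mathbb Z$. By Lemma 2 the function is linear. Since $\chi(k)-\chi(k_ie_i)$ is linear too, the claim follows.

The value $\chi(k)$ depends only on $\nu(k)$. For $2\le i<n$ we have $\nu(e_i)=\nu(\sum_{l>i}c'_le_l)$. Downward induction on $i$ gives $\chi=\chi(e_n)\nu$. So $\varphi-\chi(e_n)F$ vanishes on the flats of values $0,\dots,T_1$. It therefore has period $\alpha_1$ and vanishes on all flats. ∎

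**Theorem 2.** *Let the parameters be reduced, with $n\ge2$, $\beta_n\ge1/M$ and $\alpha_n-\beta_n\ge1/M$. Then $\pi$ is a facet of $P(C_N,b)$ if and only if*
$$K=\Big\{k\in\mathbb Z^{n-1}:\ 0\le k_i<\tau_i,\ \ M\sum_{i=2}^nk_i\alpha_i\in\mathbb Z\Big\}$$
*spans $\mathbb R^{n-1}$ and the following exception does not occur.*

(E) *$\beta_n=1/M$; exactly one of $M\alpha_2,\dots,M\alpha_n$, say $M\alpha_i$, is not an integer; its denominator is $\tau_i-1$; and $M\alpha_i+1/(\tau_i-1)\notin\mathbb Z$.*

Since $M\ge N$, the length hypotheses hold whenever all pieces of $g$ have length at least $1/N$.

**Proof.** Rescale by $M$, and let $\sigma(k)$ be the fractional part of $-\langle k\rangle$. As $\rho\ge1$, the set $S$ contains $(0,1)$ and all points $(k,\sigma(k))$ with $k\in B$. In particular, it spans $\mathbb R^n$.

*Necessity.* Suppose that a nonzero linear form $\ell$ vanishes on $K$. Put
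$$\psi(k,s)=\ell(k)-\ell(c)s/\rho .$$
If $(k,0)\in S$ then $k\in K$, and if $(k,\rho)\in S$ then $c-k\in K$. So $\psi$ is a nonzero ramp perturbation. By Lemmas 3 and 1, $\pi$ is not a facet.

Suppose next that (E) holds. A point of $S$ has $0<s<1$ exactly when $0<k_i<c_i$. Call these points interior. Put $\psi=k_i-c_is$ at interior points and $\psi=0$ elsewhere.

This function differs from the linear form $k_i-c_is$ only where $(k_i,s)$ is $(0,1)$ or $(c_i,0)$. If such a point occurs in a relation $p+p'=p''$ in $S$, the bounds on $k_i$ and $s$ show that none of the three points is interior. So $\psi$ is a ramp perturbation. By (E), $\psi(e_i,\sigma(e_i))=1-c_i\sigma(e_i)\neq0$. Again $\pi$ is not a facet.

*Sufficiency.* Let $\psi$ be a ramp perturbation and put $\kappa=\psi(0,1)$. Adding $(0,1)$ repeatedly shows that $\psi(k,s)=\chi(k)+\kappa s$ for some $\chi:B\to\mathbb R$. This $\chi$ satisfies (4) with $\theta=-(\alpha_2,\dots,\alpha_n)$ and $\lambda=\rho\equiv\sigma(c)$.

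Since (E) fails, Lemma 2 shows that $\chi$ is linear. It vanishes on $K$, so $\chi=0$. Then $\psi(c,\rho)=0$ gives $\kappa=0$. By Lemmas 4 and 1, $\pi$ is a facet. ∎

For instance, if $\beta_n>1/M$ and $\gamma_n\ge1/M$, it suffices that each $M\alpha_i$ have denominator less than $\tau_i$. This is far from necessary.

**Example 1.** Let $N=77$, $r=73$ and $\alpha=(1,\frac{134}{539},\frac{32}{539})$. Then $\tau_2=\tau_3=4$, $N\beta_3=\frac{13}7$ and $N\gamma_3=\frac{19}7$. Both $N\alpha_2$ and $N\alpha_3$ have denominator 7, and $K=\{(0,0),(3,1),(2,3)\}$. So $\pi$ is a facet, although only 6 of the 32 breakpoints lie in $C_{77}$.

**Example 2.** Let $N=14$, $r=11$ and $\alpha=(1,\frac5{21})$. Then $N\alpha_2=\frac{10}3$, $\tau_2=4$ and $N\beta_2=1$. The set $K=\{0,3\}$ spans $\mathbb R$, but (E) holds. The coefficients $\pi_4$ and $\pi_7$ can be perturbed in opposite directions.

To handle shorter pieces, we remove one step at a time and refine the grid.

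**Lemma 5.** *Let $n\ge2$, let $\alpha_2$ have denominator $q$, and suppose that $\tau_2\ge2q$. Then $F$ is rigid on $\mathbb Z$ if and only if $F_2$ is rigid on $\frac1q\mathbb Z$ and $\gamma_2\ge\min\{1,\gamma_1/2\}$.*

**Proof.** Let $p=q\alpha_2$ and $J=\mathbb Z\cap[-\gamma_2,\tau_2\alpha_2]$. Then $J\supseteq\{0,\dots,2p\}$, and $F=F_2$ on $J$. The integers in $[0,p)$ represent all classes of $\frac1q\mathbb Z$ modulo $\alpha_2$.

*Sufficiency.* Let $\varphi\in W$. We have $\varphi(y+p)=\varphi(y)+\varphi(p)$ whenever $y,y+p\in J$. So $\varphi|_J$ extends uniquely to a function $\varphi'$ on $\frac1q\mathbb Z$ with $\varphi'(x+\alpha_2)=\varphi'(x)+\varphi(p)/q$.

The members of any additive pair of $F_2$ in $\frac1q\mathbb Z$ can be shifted by multiples of $\alpha_2$ to integers in $[0,p)$, where they form an additive pair of $F$. Hence $\varphi'$ satisfies all additive relations of $F_2$. By the rigidity of $F_2$, we may subtract multiples of $F$ and the identity so that $\varphi=0$ on $J$.

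On the flat $[\beta_1,\alpha_1]$, the function $\varphi$ is affine with slope $-\varphi(-1)$. So it remains to show that $\varphi(-1)=0$ or $\varphi(\alpha_1)=0$. If $\gamma_2\ge1$, then $-1\in J$ and we are done.

Otherwise $\tau_2\alpha_2=\beta_1+\gamma_2$ is not an integer, so $q\nmid\tau_2$. Let $x=\lfloor\tau_2/q\rfloor p\in J$. Then $x+p=(\tau_2+l)\alpha_2$ with $0<l<q$. Because $\gamma_1-\gamma_2\le\gamma_2$, the integer
$$w=x+p-\alpha_1=l\alpha_2-(\gamma_1-\gamma_2)$$
lies in $J$ and has $F(w)=lT_2$. Thus $(x,p)$ is additive, and $\varphi(\alpha_1)=\varphi(x)+\varphi(p)-\varphi(w)=0$.

*Necessity of the rigidity of $F_2$.* If $F_2$ is not rigid, some nonzero $\varphi'$ satisfies its additive relations and has $\varphi'(-1/q)=\varphi'(\alpha_2)=0$. It is constant on flats, so $\varphi'=\Psi\circ F_2$, where $\Psi$ has period $T_2$ and $\Psi(0)=0$. The function $\varphi=\Psi\circ F$ on $\mathbb Z$ agrees with $\varphi'$ on $J$, so it is nonzero. It vanishes at $-1$ and at $\alpha_1$.

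To see that $\varphi\in W$, take an additive pair with $x,y\in(-\gamma_1,\beta_1]$, as we may by periodicity. If $x\le0$ or $y\le0$, the relation for $\varphi$ is trivial. Otherwise, since $F\le F_2$ on $[0,\infty)$,
$$F_2(x)+F_2(y)=F(x+y)\le F_2(x+y)\le F_2(x)+F_2(y).$$
So the relation follows from the one for $\varphi'$, and $F$ is not rigid.

*Necessity of the inequality.* Suppose that $\gamma_2<\min\{1,\gamma_1/2\}$. Then the only flats containing two integers are the translates of $[-\gamma_1,0]$ by $\alpha_1\mathbb Z$. Define $G(x)=\min\{x,\beta_1\}$ on $[0,\alpha_1]$ and $G(x+\alpha_1)=G(x)+\beta_1$. We show that $G\in W$.

Take an additive pair with $x,y\in(-\gamma_1,\beta_1]$. If $x\le0$, then $F(x+y)=F(y)$, so $G(x+y)=G(y)$, while $G(x)=0$. The case $y\le0$ is symmetric, and the case $x,y>0$, $x+y\le\beta_1$ is clear.

In the remaining case $F(x)+F(y)>F(x)+F(\beta_1-x)=T_1$, so $w=x+y-\alpha_1$ lies in $(0,\beta_1)$. No flat of $F_2$ is as long as $\gamma_1-\gamma_2$. Therefore
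$$F(x)+F(y)\ge F_2(x+y)=T_1+F_2(w+\gamma_1-\gamma_2)>T_1+F_2(w)=F(x+y),$$
a contradiction. So $G\in W$.

If $F$ were rigid, $G(-1)=0$ would make $G$ a multiple of $F$. But $G/F$ equals $\alpha_2/T_2$ at $p$, and it equals $\beta_1/T_1<\alpha_2/T_2$ at $\beta_1$. ∎

**Theorem 3.** *Let the parameters be reduced and rational. Put $M_1=M$, and let $M_i$ be the least positive multiple of $M_{i-1}$ with $M_i\alpha_i\in\mathbb Z$. Suppose that $\tau_i\ge2M_i/M_{i-1}$ for $i=2,\dots,n$. Then $\pi$ is a facet of $P(C_N,b)$ if and only if*
$$\alpha_i-\beta_i\ \ge\ \min\Big\{\frac1{M_{i-1}},\ \frac{\alpha_{i-1}-\beta_{i-1}}2\Big\}\qquad(i=2,\dots,n).$$

**Proof.** Apply Lemma 1. Then, for $i=2,\dots,n$, apply Lemma 5 to $F_{i-1}$ on $\frac1{M_{i-1}}\mathbb Z$, after rescaling. Finally, $F_n$ is rigid on $\frac1{M_n}\mathbb Z$. Indeed, a function satisfying its additive relations is affine on $[0,\beta_n]$ and on $[\beta_n,\alpha_n]$, so it is determined by its values at $\pm1/M_n$. ∎

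**Example 3.** For $N=8$, $r=7$ and $\alpha=(1,\frac3{16})$ we have $\tau_2=5$, $M_2/M_1=2$ and $\gamma_2=\gamma_1/2$. So $\pi=\frac15(3,2,1,4,3,2,5)$ is a facet. For $N=9$, $r=7$ and $\alpha=(1,\frac16)$ we have $\gamma_2=\frac1{18}$, and $\pi$ is not a facet. In both cases $K=\{0,2,4\}$ and (E) fails. Hence the hypothesis on $\alpha_n-\beta_n$ cannot be dropped from Theorem 2.

## 4. Counting and recognizing the $n$-step MIR facets

We first count the facets given by Theorem 2. We use the theorem of Tikhomirov (2020) that a uniformly random $d\times d$ matrix with entries in $\{0,1\}$ is singular with probability $(1/2+o(1))^d$.

**Theorem 4.** *Let $N\to\infty$, $L=\log_2N$ and $N^{1-o(1)}\le r\le N/2$. Over all $n$ and $\alpha$, Theorem 2 yields $2^{(3/2+o(1))L^2}$ distinct facets of $P(C_N,r/N)$. At most $2^{(1/2+o(1))L^2}$ of them come from parameters in which every $M\alpha_i$, $i\geq 2$, has denominator at most $\tau_i$. This includes the case of breakpoints in $C_N$.*

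**Proof.** *Upper bounds.* The vector $\pi$ is determined by $t\bmod N$ and the numbers $a_i=M\alpha_i$. We have $2\le a_i\le N/2^{i-1}$, $n\le L$ and $T_1\le N$. There are $N^{O(1)}$ choices for $t\bmod N$ and $(\tau_2,\dots,\tau_n)$, and at most $2^{L^2/2}$ for the integer parts of $a_2,\dots,a_n$.

If the denominators are at most $\tau_i$, there are at most $T_1^2$ choices of fractional parts. In general there are at most $N^L$ choices of $n-1$ independent vectors of $B$ to lie in $K$. Each choice leaves as many vectors of fractional parts as the absolute value of its determinant. This is at most $(n-1)!\,T_1=2^{o(L^2)}$.

*Lower bound.* Let $d=\lfloor\log_2r-2\log_2\log_2r\rfloor$. Then $d=(1-o(1))L$, and $r\ge(2d+2)2^d$ for large $N$. Call $\theta\in(\mathbb R/\mathbb Z)^d$ *spanning* if $\{k\in\{0,1\}^d:\theta\cdot k\equiv0\}$ spans $\mathbb R^d$.

By Tikhomirov's theorem, the span of $d-1$ random 0/1 vectors contains on average $2^{o(d)}$ vectors of $\{0,1\}^d$. By Markov's inequality, at least half of the $2^{d(d-1)}$ tuples are independent and span a hyperplane containing $2^{o(d)}$ such vectors. Each of these hyperplanes arises from $2^{o(d^2)}$ tuples, so there are $2^{d^2-o(d^2)}$ of them.

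Scale a normal $w$ of each so that $\max_{k\in\{0,1\}^d}|w\cdot k|=1$. Then $w\bmod1$ is spanning. Since $w\in[-1,1]^d$, at most $3^d$ normals share a residue. So there are at least $2^{d^2-o(d^2)}$ spanning vectors.

Fix a spanning $\theta$. Take $n=d+1$ and $t=1$, and measure in units of $1/N$, so that $\alpha_1=N$ and $\beta_1=r$. For $i=2,\dots,n$ choose $\alpha_i\equiv\theta_i$ such that
$$\gamma_i=2\alpha_i-\beta_{i-1}\in[2^{n-i+1},2^{n-i+2}),$$
and put $\beta_i=\beta_{i-1}-\alpha_i$. There are $2^{n-i}$ choices at step $i$, and $2^{d(d-1)/2}$ in all. We get
$$\beta_n=2^{-d}\Big(r-\sum_{i=2}^n2^{i-2}\gamma_i\Big)>2,\qquad N-r>\gamma_2>\dots>\gamma_n\ge2 .$$
So the parameters are reduced with all $\tau_i=2$, and Theorem 2 gives a facet.

These facets are distinct. Indeed, $\pi$ determines $F$ on $\mathbb Z$, and $F(1)=1/\rho$. Each ramp has an integer in its interior, so (1) then determines every $\alpha_i$. ∎

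The criterion of Theorem 3 can be checked in polynomial time. For fixed $n$ and rational parameters, so can that of Theorem 2. Finding a point of $K$ outside a given subspace amounts to at most $2(n-1)$ integer programs in $n$ variables, which are solvable in polynomial time (Lenstra, 1983). The next theorem shows that no polynomial-time criterion covers all parameters unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 5.** *There is a fixed $n$ for which the following problem is PSPACE-complete: given $N$, $r$ and reduced parameters $\alpha\in\mathbb Q^n$ in binary, decide whether $\pi$ is a facet of $P(C_N,r/N)$.*

**Proof.** By Theorem 1, the question concerns the rank of an exponentially large integer matrix whose entries are computable in polynomial time. Rank is in NC (Ibarra et al., 1980), and hence computable in polylogarithmic space. So the problem is in PSPACE.

For hardness, fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Call a set of integer vectors, depending on the input word, *simple* if it is a coordinate projection of the integer points of a polytope with a fixed number of variables and constraints and with polynomial-time computable data. By the usual big-$M$ formulation, a union of a fixed number of simple sets is simple.

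*Step 1: a graph.* Encode a configuration by four integers: the state, a step counter, and the two halves of the tape, with their least significant digits at the head. Let $D$ be a box of such vectors containing the run from the initial configuration $v_0$, together with one extra point $v^*$.

Define $f:D\to D$ as follows. It sends $v^*$ and all accepting configurations to $v^*$. It sends rejecting configurations, and those whose successor leaves the box, to $v_0$. Every other configuration goes to its successor, with the counter increased.

Once the state and the two last digits are fixed, the successor is affine in the counter and the two quotients. So the graph of $f$ is simple. Because of the counter, every orbit reaches $v^*$ or $v_0$. Hence all orbits reach $v^*$ exactly when the input is accepted.

Let $\Gamma$ be the undirected graph formed by the paths
$$(v,1),\ (v,2),\ (v,3),\ (v,4),\ (f(v),1)\qquad(v\in D)$$
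and the triangle $(v^*,1),(v^*,5),(v^*,6)$. If the input is accepted, $\Gamma$ is connected and not bipartite. Otherwise the component of $(v_0,1)$ is bipartite.

*Step 2: adjacency as a condition on sums.* Encode $(v,i)$ by the unit vector $e_i\in\mathbb Z^6$, followed by one block for each of the pairs $12,23,34,14,15,56,16$. The block of a pair $\{i,j\}$ holds $v$ if $i<j$ and $-v$ if $i>j$, except that $(v,4)$ holds $-f(v)$ in block $14$. Blocks of pairs not containing $i$ are zero.

Write the sum of two codes as $(y,(z_{ij}))$. For large $H_0$, the two vertices are adjacent exactly when

- $y_i\le1$ for all $i$;
- $y_i+y_j\le1$ for the unlisted pairs;
- $\|z_{ij}\|_\infty\le H_0(2-y_i-y_j)$ for the listed pairs.

The set of codes is simple. So it is a projection of a set $V=\{u\in\mathbb Z^m:Au\le a\}$, where we include the rows of $\pm I$ in $A$, and adjacency takes the form $A'(u+u')\le a'$. All data are integral and the matrix sizes are fixed.

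Consider the system
$$\xi(u)+\xi(u')=0\qquad\text{for all }u,u'\in V\text{ with }A'(u+u')\le a'.\tag{9}$$
Since $\Gamma$ has no isolated vertices, a solution takes equal values at points with the same code. Thus (9) has only the zero solution exactly when the input is accepted.

*Step 3: a lattice in a box.* For a large integer $H$ of polynomial length, put
$$k(l,h,u)=\big(l,\ h,\ la-Au+hH\mathbf 1,\ lH\mathbf 1+A'u+ha'\big).$$
Let $\Lambda=k(\mathbb Z^{m+2})$ and $c=k(2,1,0)>0$, and let $B$ be the integer box $[0,c]$. Then:

- $k(0,0,u)\in B$ only for $u=0$;
- $k(1,0,u)\in B$ exactly when $u\in V$;
- for $u,u'\in V$, we have $k(2,0,u+u')\in B$ exactly when $A'(u+u')\le a'$.

Consider the functions $\psi$ on $\Lambda\cap B$ that vanish for $l\in\{0,2\}$ and are additive whenever the sum stays in $B$. Given the vanishing, additivity is equivalent to $\psi$ summing to zero on every triple with sum $c$.

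A nontrivial triple has $l$-values $1,1,0$, and exactly one of its members has $h=1$. If that member has $l=1$, the triple is $(k,c-k,0)$. Such triples only determine $\psi$ for $(l,h)=(1,1)$ from its values for $(l,h)=(1,0)$. The other triples give precisely (9), with $\xi(u)=\psi(k(1,0,u))$.

*Step 4: the parameters.* The numbers $l,h,u$ are integer linear functions of $k(l,h,u)$. So $\Lambda$ is the set of all integer solutions of a homogeneous system of equations. Aggregating these equations with rapidly growing multipliers gives an integer vector $\omega$ such that $\Lambda\cap B=\{k\in B:\omega\cdot k=0\}$.

Index the coordinates by $2,\dots,n$, so that $k_2=l$. Put
$$\tau_i=c_i+1,\qquad \Omega=1+\sum_i|\omega_i|c_i,\qquad \rho=\frac1{2\Omega},\qquad \theta=\frac{\omega}{\Omega}-\frac\rho2e_2,\qquad\theta_1=0 .$$
Choose $\alpha_i\equiv\theta_i\bmod1$ with $\alpha_n\in(3,4]$ and $\alpha_{i-1}\in(\tau_i\alpha_i,\tau_i\alpha_i+1]$.

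For $k\in B$ and $0\le s\le\rho$,
$$\langle k\rangle+s\equiv\omega\cdot k/\Omega+(s-\rho k_2/2).$$
The last term has absolute value less than $1/\Omega$, and $|\omega\cdot k|<\Omega$. Hence
$$S=\{(k,\rho k_2/2):k\in\Lambda\cap B\}.$$

In particular, $N=\alpha_1$ and $r=\langle c\rangle+\rho$ are integers. In units of $1/N$, these are reduced parameters of polynomial length with the stated $\tau_i$, with $\beta_n=\rho$, and with $\gamma_n>2$. Their ramp perturbations are the functions of Step 3. By Lemmas 4 and 1, $\pi$ is a facet exactly when the input is accepted. ∎

## 5. Polyhedra with continuous variables

Let $P^\pm(C_N,b)$ be the convex hull of the points $(x,v^+,v^-)\in\mathbb Z_+^{N-1}\times\mathbb R_+^2$ with $\sum_j\frac jNx_j+v^+-v^-\equiv b\bmod1$. Its $n$-step MIR inequality is
$$\sum_j\pi_jx_j+g'(0^+)v^+-g'(0^-)v^-\ge1.\tag{10}$$
The passage from the pure to the mixed problem goes back to Gomory and Johnson (1972). In the following form it carries Theorems 2 and 3 over to (10).

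**Lemma 6.** *For reduced parameters, (10) defines a facet of $P^\pm(C_N,b)$ if and only if $\pi$ is a facet of $P(C_N,b)$, $\beta_n\ge1/N$ and $\gamma_1\ge1/N$.*

**Proof.** Feasible points have $v^+-v^-\in\frac1N\mathbb Z$. So every valid $\pi'\ge0$ for $P(C_N,b)$ extends to the valid coefficient vector $(\pi',N\pi'_1,N\pi'_{N-1})$.

We have $N\pi_1\le g'(0^+)$, with equality exactly when $\beta_n\ge1/N$. Likewise $N\pi_{N-1}\le-g'(0^-)$, with equality exactly when $\gamma_1\ge1/N$. If either inequality is strict, (10) is dominated.

Suppose that both are equalities. If $\pi$ is a proper convex combination of distinct valid vectors, then so is its extension. If $\pi$ is a facet, take $N-1$ affinely independent tight points with $v^\pm=0$. Add the tight points $(e_{r-1},\frac1N,0)$ and $(e_{r+1},0,\frac1N)$, where $e_0=e_N=0$. These $N+1$ points are affinely independent. ∎
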